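# Slow purification under a fixed non-unitary operator, without replicas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the repeated action of $T=\zeta U$, where $U$ is one Haar random $D\times D$ unitary operator and $\zeta$ is positive. Wang, Altman and Garratt found with the replica trick that a maximally mixed state then has average second Rényi entropy $\ln D-\ln[1+Dt/t_*^2]$ at times $t$ well below a scale $t_*$. We give a short proof of this law, with an error bound for every $\zeta$ and all $t\le\min(ct_*,D/4)$, where $c$ is an absolute constant. In their model of $N$ qubits at fixed nonzero field, the error vanishes as $N\to\infty$ throughout the window $t\ll t_*$, and the entropy is self-averaging. The proof expands around the unitary dynamics and controls all orders with one counting argument. In the same model and limit we also prove that the spectrum has a sharp edge and, with high probability, an exponentially small leading gap, and we obtain the spectral form factor at every fixed $t/t_*$.

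## I. Introduction

Repeated application of a generic non-unitary operator drives almost every state towards one eigenvector. How long this takes is measured by the entropy of an initially mixed state. When the operator also scrambles quantum information, the loss of memory can be extremely slow.

Wang, Altman and Garratt [1] studied this effect for $N$ qubits evolving under $T=\zeta U$, with the same Haar random $U$ at every step. Their central result, Eq. (19) of Ref. [1], is

$$\langle S_2(t)\rangle\approx\ln D-\ln\left[1+Dt/t_*^2\right],\qquad t\ll t_*, \tag{1}$$

where $D=2^N$ and $t_*$ is exponential in $N$. Their derivation uses Weingarten sums over pairs of permutations of $2tk$ objects. It enumerates the leading families of diagrams, neglects the others, and continues the replica number $k$ to zero.

Here we prove Eq. (1) in the whole window $t\ll t_*$, for fixed nonzero field and $N\to\infty$. The idea is to expand in the non-unitary part of $T$ and leave the unitary evolution intact. Each term is then a product of traces of powers of $U$, whose average is known, and permutations act only on the few inserted operators. A spanning-tree argument bounds all terms at once. We need only the means and variances of two traces, so no replicas appear.

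Our work builds on several earlier ones. Slow purification under evolution that is random in time was studied in Refs. [2–4]. For a fixed operator $\zeta U$, Benaych-Georges [5] proved upper bounds on $\langle\mathrm{Tr}\,T^tT^{\dagger t}\rangle$ and $\langle|\mathrm{Tr}\,T^t|^2\rangle$ for $t\lesssim D^{1/6}$. For Ginibre matrices, Shivam *et al.* [6] found the scaling form of the spectral form factor (SFF), and Seleznova and Dörnemann [7] proved that $\mathrm{Tr}\,T^tT^{\dagger t}$ is self-averaging up to and beyond $t\sim\sqrt D$. The entropy additionally requires $\mathrm{Tr}(T^tT^{\dagger t})^2$. The scale $t_*$, and the interpretation of the leading terms as reconnections of paths, are from Ref. [1]. The classical tools that we use are credited where they enter.

In Sec. II we define the model, and in Sec. III we prove Eq. (1). Sections IV and V give short proofs of the accompanying results of Ref. [1] on the edge of the spectrum and on the SFF. They are not needed for Eq. (1). Section VI describes the late-time predictions that we do not prove.

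## II. Model and time scales

Let $\zeta$ be a positive definite $D\times D$ matrix that is not a multiple of the identity, and let $T=\zeta U$. Angular brackets denote the average over Haar random $U$. Rescaling $\zeta$ does not change the normalized state, so we set $\mathrm{Tr}\,\zeta^2=D$ and write

$$\zeta^2=A=1+B,\qquad \mathrm{Tr}\,B=0,\qquad \mathrm{Tr}\,B^2=D^2/t_*^2 .$$

The last equality defines the time scale $t_*$ of Ref. [1]. We abbreviate

$$\epsilon=1/t_*,\qquad s=t/t_*,\qquad \delta=1/t_*+1/D,\qquad \eta=\|A\|\,t_*/D .$$

Since $\|B\|\le\|A\|$, for $\ell\ge2$ we have

$$|\mathrm{Tr}(B/D)^\ell|\le\epsilon^\ell\min(1,\eta^{\ell-2}). \tag{2}$$

The *qubit model* has $\zeta\propto\bigotimes_{j=1}^Ne^{hZ_j}$, with $h\ne0$ fixed and $N\to\infty$. There

$$t_*^2=\frac{2^N}{(1+\tanh^22h)^N-1},\qquad \eta^2\sim(1+e^{-8|h|})^{-N},$$

so $\delta$, $\eta$ and $t_*^2/D$ all decay exponentially with $N$. The normalization of Ref. [1] is restored by multiplying $T$ by $e^{\rho_N}$, where $\rho_N=\frac N2\ln\cosh2h$.

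Throughout, $C$ denotes an absolute constant that may change from line to line. The absolute constant $c>0$ is chosen small enough that the geometric series in $Cs$ below converge for $s\le c$.

## III. Slow purification

The maximally mixed state evolves into $\Psi(t)\propto T^tT^{\dagger t}$. Its second Rényi entropy is

$$S_2(t)=2\ln M_1-\ln M_2,\qquad M_k=\mathrm{Tr}\big[(T^tT^{\dagger t})^k\big].$$

**Theorem.** *For every $\zeta$ as above and every integer $1\le t\le\min(ct_*,D/4)$,*

$$\Big\langle\Big|S_2(t)-\ln D+\ln\big[1+Dt/t_*^2\big]\Big|\Big\rangle\le C\big(s+\sqrt\delta+\delta\ln D\big). \tag{3}$$

In the qubit model the condition $t\le D/4$ is automatic at large $N$, and the terms involving $\delta$ are exponentially small. The theorem therefore gives Eq. (1) with a vanishing additive error whenever $t/t_*\to0$. Appendix A shows that in this model the term $s$ can be improved to $s^4$, up to exponentially small terms.

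### A. Expansion around unitary dynamics

Let $F(T,T^\dagger)$ be a product of traces of words, containing in total $n\le D$ letters $T$ and $n$ letters $T^\dagger$. We compute its average in three steps.

*First, we move all non-unitarity into $T$.* The function

$$z\mapsto\big\langle F(\zeta^{1+z}U,\;U^{-1}\zeta^{1-z})\big\rangle$$

is entire. For imaginary $z$ the matrix $\zeta^zU$ is again Haar random, so the function is constant on the imaginary axis, and hence everywhere. This is Weyl's unitarian trick. Comparing $z=0$ with $z=1$ gives

$$\langle F(T,T^\dagger)\rangle=\big\langle F\big((1+B)U,\,U^{-1}\big)\big\rangle. \tag{4}$$

Expand the right side in $B$. A term of order $m$ has $B$ inserted immediately to the left of $m$ of the letters $U$. We call these positions *cuts*, and the pieces of a trace between consecutive cuts *arcs*.

*Second, we average over the eigenbasis of $B$.* The law of $U$ is invariant under conjugation, so we may replace $B$ by $VBV^\dagger$, with $V$ Haar random and independent of $U$. By Schur–Weyl duality,

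$$\big\langle(VBV^\dagger)^{\otimes m}\big\rangle_V=\sum_{\sigma\in\mathcal S_m}w_m(\sigma)\,\hat\sigma, \tag{5}$$

where $\hat\sigma$ permutes the tensor factors. The $w_m$ are the matrix cumulants of Ref. [8]. We compare them with

$$\beta(\sigma)=\prod_{\text{cycles }\gamma\text{ of }\sigma}\mathrm{Tr}(B/D)^{|\gamma|}.$$

This vanishes if $\sigma$ has a fixed point, and $|\beta(\sigma)|\le\epsilon^m$ by Eq. (2).

Tracing Eq. (5) against each permutation gives $\beta=w_mG$ in the group algebra, where

$$G=\sum_\sigma D^{\#\mathrm{cycles}(\sigma)-m}\,\sigma=\prod_{j=2}^m\Big[1+\frac1D\sum_{i<j}(i\,j)\Big].$$

This is Jucys' factorization [9]: the element $j$ either starts a new cycle or is inserted next to an earlier element. Invert each factor by a geometric series. With $\|\cdot\|_1$ the sum of the absolute values of the coefficients, we get

$$\|G^{-1}-1\|_1\le P^{-1}-1,\qquad P=\prod_{j<m}(1-j/D).$$

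Since $m\le D$, we have both $P\ge m!/m^m\ge e^{-m}$ and $1-P\le m^2/D$. Therefore

$$|w_m(\sigma)|\le(e\epsilon)^m,\qquad |w_m(\sigma)-\beta(\sigma)|\le(C\epsilon)^m/D. \tag{6}$$

*Third, we average over $U$.* The operator $\hat\sigma$ reconnects the arcs into closed *loops*. An uncut trace also counts as a loop. A loop contains only $U$ and $U^{-1}$, so it equals $\mathrm{Tr}\,U^q$ for an integer $q$, its *charge*. We use the Diaconis–Shahshahani formula, in the form of Theorem 2.1 of Diaconis and Evans [10]:

$$\Big\langle\prod_{q\ge1}(\mathrm{Tr}\,U^q)^{a_q}(\mathrm{Tr}\,U^{-q})^{a'_q}\Big\rangle=\prod_{q\ge1}\delta_{a_qa'_q}\,q^{a_q}a_q!\,, \tag{7}$$

valid when $\sum_qqa_q$ and $\sum_qqa_q'$ are at most $D$. Here both sums are at most $n$.

Equation (7) is Wick's rule. It expresses the average as a sum over partitions of the loops into *clusters* of two kinds:

- one loop of charge zero, with weight $D$;
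- two loops of charges $\pm q$, with weight $q$, where $1\le q\le n\le D$.

A *diagram* is a choice of the cuts, of $\sigma$, and of such a partition. Its value is $w_m(\sigma)$ times the product of its cluster weights. We have shown that $\langle F\rangle$ is exactly the sum of the values of all diagrams.

### B. Counting diagrams

Take $F=M_k$ or $F=M_k^2$, with $k=1,2$. There are $b\le4$ forward blocks $U^t$ and $b$ backward blocks $U^{-t}$, so $n=bt\le D$. Backward blocks are never cut. Call a diagram *connected* if $F$ is a single trace, or if some cluster contains parts of both traces.

Consider a connected diagram with $m\ge1$ cuts and $g$ clusters. Every trace is cut, because an uncut trace is a cluster by itself. There are therefore $m$ arcs, and each cluster is a union of arcs. Each cluster contains a letter $U$ and has total charge zero, so it also contains a backward block. Hence

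$$g\le b,\qquad g\le m\ \text{ for one trace},\qquad g\le m-1\ \text{ for two traces}. \tag{8}$$

**Lemma.** *There are at most $C^mt^{\,m-g+1}$ connected diagrams with $m\ge1$ cuts and $g$ clusters.*

*Proof.* Fix the number of cuts in each forward block, the permutation $\sigma$, and the partition of the loops. There are at most $2g\le8$ loops, so there are at most $C(m+1)^4m!$ such choices. The cuts divide the forward blocks into $m+b$ segments, where the first segment of a block may be empty. Our choices determine the cluster of every segment and of every backward block. It remains to choose the lengths of the segments.

Form a multigraph whose vertices are the $b$ forward blocks and the $g$ clusters. Each segment is an edge joining its block to its cluster. The total length of the edges at each vertex is prescribed. At a block it is $t$, and at a cluster it is $t$ times the number of backward blocks in that cluster.

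This graph is connected. Every cluster is adjacent to a forward block. Successive forward blocks of one trace are both adjacent to the cluster of the backward block between them. If there are two traces, some cluster meets both.

Choose a spanning tree. It has $b+g-1$ edges, which leaves $r=m-g+1$ others. The lengths of these $r$ edges determine all the rest, as one sees by removing the leaves of the tree one at a time. They are nonnegative integers with sum at most $n$, and $r\le n$, so they can be chosen in at most

$$\binom{n+r}{r}\le\frac{(8t)^r}{r!}$$

ways. Finally, $m!/r!\le m^3$. ∎

Each cluster has weight at most $D$. By Eq. (6) and the lemma, the connected diagrams with given $m$ and $g$ contribute in absolute value at most

$$R_{m,g}=t\,(D/t)^g\,(Cs)^m. \tag{9}$$

### C. Means and fluctuations

Define

$$\mu_1=D,\qquad\mu_2=D+D^2t\epsilon^2 .$$

We first compute $\langle M_k\rangle$. The diagram without cuts has value $D$. By Eq. (9), the other diagrams with $g=1$ contribute $O(Ds)$. For $M_1$ there is nothing else.

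For $M_2$ we may also have $g=2$, with $m\ge2$. If $m=2$, each of the two arcs closes on itself and has charge zero. This happens exactly when $\sigma$ is the transposition and the cuts occupy the same position in the two forward blocks. These $t$ diagrams contribute

$$tD^2w_2\big((1\,2)\big)=D^2t\epsilon^2+O(Ds^2).$$

The diagrams with $g=2$ and $m\ge3$ contribute $O(D^2s^3/t)=O(s)\,D^2t\epsilon^2$. Thus

$$\langle M_k\rangle=\mu_k\,[1+O(s)]. \tag{10}$$

Note also that the bounds (9) for one trace, together with the uncut diagram, sum to $O(\mu_k)$.

Next consider $\langle M_k^2\rangle$. A disconnected diagram is precisely a pair of diagrams for $M_k$, with $\sigma=\sigma_1\oplus\sigma_2$. Since $\beta(\sigma)=\beta(\sigma_1)\beta(\sigma_2)$, Eq. (6) gives

$$|w_{m_1+m_2}(\sigma)-w_{m_1}(\sigma_1)w_{m_2}(\sigma_2)|\le(C\epsilon)^{m_1+m_2}/D .$$

Applying the lemma to each trace, we find that the disconnected diagrams sum to $\langle M_k\rangle^2+O(\mu_k^2/D)$.

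By Eqs. (8) and (9), the connected diagrams contribute at most

$$\sum_{g=1}^{2k}\sum_{m>g}R_{m,g}\le C\,ts\,\big[D\epsilon+(D\epsilon)^{2k}\big].$$

The first term is $tsD\epsilon=Ds^2\le\mu_k^2/D$. The second is $\epsilon s^2D^2$ for $k=1$ and $\epsilon(D^2t\epsilon^2)^2$ for $k=2$, so in both cases it is at most $\epsilon\mu_k^2$. We conclude that

$$\mathrm{Var}\,M_k\le C\delta\,\mu_k^2. \tag{11}$$

### D. Entropy

Put $\bar S=\ln(\mu_1^2/\mu_2)$, which is the right side of Eq. (1), and $X_k=M_k/\langle M_k\rangle-1$. Equations (10) and (11) give $\langle X_k^2\rangle\le C\delta$.

On the event $|X_1|,|X_2|\le1/2$ we have

$$|S_2-\bar S|\le C\big(s+|X_1|+|X_2|\big),$$

and the right side has average at most $C(s+\sqrt\delta)$. By Chebyshev's inequality, the complementary event has probability at most $C\delta$. There $|S_2-\bar S|\le\ln D$, because both quantities lie in $[0,\ln D]$. This proves Eq. (3). ∎

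In the qubit model it follows that $\langle S_2\rangle=\ln t_*+O(1)$ at $t=\lfloor ct_*\rfloor$. Every Rényi entropy of positive index is at least $S_2/2$, so all of them are still extensive on average. The purification time is therefore at least of order $t_*$.

## IV. Radial eigenvalue statistics

Write the eigenvalues of $T$ as $\lambda_\alpha=e^{\rho_\alpha+i\theta_\alpha}$, with $\rho_0\ge\rho_1\ge\cdots$, and let $n(\rho)$ be the mean density of the $\rho_\alpha$. In our normalization the outer edge is at $\rho=0$.

### A. Density at the edge

We show that in the qubit model, for each fixed real $r$,

$$\frac{n(r/t_*)}{t_*^2}\to1-\mathrm{Erf}(\sqrt2\,r),\qquad\frac1{t_*}\int_0^\infty n(\rho)\,d\rho\to\frac1{\sqrt{2\pi}}. \tag{12}$$

In Ref. [1] these formulas are extracted from the saddle-point asymptotics [11] of an exact formula for the density [12]. We instead count eigenvectors, in the spirit of Refs. [13,14].

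The operator $U\zeta$ has the same eigenvalues as $T$. They are almost surely simple, since the discriminant is analytic in $U$ and is not identically zero. The eigenvectors are the fixed points of the map $\phi:[v]\mapsto[U\zeta v]$ of projective space, and a unit eigenvector $v$ has

$$|\lambda|^2=x(v)\equiv v^\dagger Av .$$

For each $v$, the map $U\mapsto\phi([v])$ is a submersion and $\phi([v])$ is uniformly distributed. The Kac–Rice formula [15] therefore reads, for $f\ge0$,

$$\Big\langle\sum_\alpha f(|\lambda_\alpha|^2)\Big\rangle=\int dv\,f(x(v))\,W(v). \tag{13}$$

Here $dv$ is the uniform probability measure, and $W(v)$ is the mean of $|\det_{\mathbb R}(1-d\phi)|$ at $[v]$, conditioned on $[v]$ being fixed.

To find $W$, use a basis beginning with $v$ and write $\zeta=QR$, with $Q$ unitary and $R$ upper triangular. The diagonal blocks of $R$ are $\sqrt x$ and a matrix $R'$ satisfying

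$$R'^\dagger R'=A_v\equiv\big(A-Avv^\dagger A/x\big)\big|_{v^\perp}.$$

Under the conditioning, $UQ$ is Haar distributed on $U(1)\times U(D-1)$. Hence $d\phi=U'R'/\sqrt x$, with $U'$ Haar random in $U(D-1)$.

By Haar invariance we may replace $R'$ by its diagonal matrix of singular values. Now expand the determinant in principal minors. Distinct principal minors of $U'$ are uncorrelated, by invariance under diagonal phases. A minor of size $k$ has mean square $1/\binom{D-1}k$, by the Cauchy–Binet formula and symmetry. As in Ref. [14], this gives

$$W(v)=\big\langle|\det(1-U'R'/\sqrt x)|^2\big\rangle=\sum_{k=0}^{D-1}x^{-k}E_k,\qquad E_k=\frac{e_k(A_v)}{\binom{D-1}k}, \tag{14}$$

where $e_k$ is the $k$th elementary symmetric function of the eigenvalues.

The asymptotics of $E_k$ is a birthday problem. The eigenvalues of $A_v$ interlace those of $A$. Thus $\mathrm{Tr}A_v=D[1+O(\eta\epsilon)]$, and the eigenvalues $p_i$ of $A_v/\mathrm{Tr}A_v$ satisfy $\sum_ip_i^2\sim\epsilon^2$ and $\max_ip_i=o(\epsilon)$. The probability that $k$ independent samples from $p$ are distinct is $k!\,e_k(p)$. Under these two conditions it tends to $e^{-u^2/2}$ when $k\epsilon\to u$ [16]. Since $k\eta\epsilon\to0$ and $k^2/D\to0$, it follows that $E_k\to e^{-u^2/2}$, uniformly in $v$.

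The $E_k$ are bounded for $k\le u_0t_*$, for any fixed $u_0>0$. Maclaurin's inequality says that $E_k^{1/k}$ is nonincreasing, so at large $N$ we have $E_k\le e^{-u_0k\epsilon/3}$ for all larger $k$. Put $x=1+\epsilon y$ and take $u_0$ large. Dominated convergence then gives

$$\epsilon W(v)\to\int_0^\infty e^{-uy-u^2/2}\,du, \tag{15}$$

uniformly over those $v$ for which $y$ lies in a given bounded set.

Finally, $y=t_*\sum_iB_i\xi_i/\sum_i\xi_i$ in law, where the $B_i$ are the eigenvalues of $B$ and the $\xi_i$ are independent unit exponential variables. Since $\eta\to0$, Lindeberg's theorem shows that $y$ converges in law to a standard Gaussian, with density $\varphi$. The density of $y$ is log-concave, being a marginal of the uniform measure on a simplex. For log-concave densities, convergence in law to a Gaussian implies uniform convergence of the densities [17].

By Eqs. (13) and (15), the mean density of eigenvalues in the variable $y$, divided by $t_*$, therefore tends to

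$$\varphi(y)\int_0^\infty e^{-uy-u^2/2}\,du=\int_y^\infty\varphi(u)\,du .$$

Substituting $y=t_*(e^{2\rho}-1)$ gives the first limit in Eq. (12). For $y\ge0$ the weight $\epsilon W\le\epsilon\sum_kE_k$ is uniformly bounded, so we may also integrate over $y\ge0$. This gives the second limit.

The inner edge is the mirror image of the outer one, because in the qubit model $\zeta^{-1}$ and $\zeta$ have the same spectrum up to a scale factor.

### B. Leading gap

In the qubit model, with probability tending to one,

$$\rho_0-\rho_1\le CN^2/t_*. \tag{16}$$

To see this, let $t_0=\lfloor ct_*\rfloor$ and $t=\lfloor t_0/\ln D\rfloor$. By Eq. (10) and Markov's inequality, $e^{2t_0\rho_0}\le M_1(t_0)\le D^2$ with probability tending to one. On this event $\rho_0\le1/t$.

Now apply Sec. III A to $|\mathrm{Tr}\,T^t|^{2j}$ with $j$ fixed. The only loops of negative charge are the $j$ backward traces, so the average (7) is always either $j!\,t^j$ or zero. The terms with cuts have total absolute coefficient at most $\sum_{m\ge1}(jes)^m$, which tends to zero. By the method of moments, $|\mathrm{Tr}\,T^t|^2/t$ converges in law to a unit exponential variable. Since $t\to\infty$, with probability tending to one we have

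$$e+1\le|\mathrm{Tr}\,T^t|\le e+De^{t\rho_1}.$$

Thus $\rho_1\ge-(\ln D)/t$, and Eq. (16) follows.

## V. Azimuthal eigenvalue statistics

The expansion of Sec. III A is especially simple for the SFF $K(t)=|\mathrm{Tr}\,T^t|^2$. The backward trace is one loop of charge $-t$, and all other loops have positive charge. A diagram therefore exists only if the forward arcs reconnect into a single loop, and its one cluster then has weight $t$.

This condition does not depend on the positions of the cuts. It says that $\sigma$ belongs to the set $\mathcal O_m$ of permutations for which $(1\,2\cdots m)\sigma$ is an $m$-cycle. For every $\zeta$ and $1\le t\le D$ we obtain the exact formula

$$\langle K(t)\rangle=t\Big[1+\sum_{m=1}^t\binom tm\sum_{\sigma\in\mathcal O_m}w_m(\sigma)\Big]. \tag{17}$$

For $m\le4$, the only elements of $\mathcal O_m$ without fixed points are one 3-cycle and $(1\,3)(2\,4)$. For $t\le\min(ct_*,D)$, Eq. (6) then gives

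$$\langle K(t)\rangle=t\Big[1+\binom t3\frac{\mathrm{Tr}B^3}{D^3}+\binom t4\frac1{t_*^4}+O\Big(s^5+\frac{s^2}D\Big)\Big]. \tag{18}$$

These are the ramp and the two corrections found in Ref. [1], now with a bound on the remainder.

In the qubit model we can sum the series when $t/t_*\to s_0$, for any finite $s_0>0$. The exponential formula and Eq. (2) give

$$\sum_{m\ge0}\frac{(zt_*)^m}{m!}\sum_{\sigma\in\mathcal S_m}|\beta(\sigma)|\le\exp\sum_{\ell\ge2}\frac{z^\ell\eta^{\ell-2}}\ell\le e^{z^2},\qquad 0\le z\eta\le\tfrac12 .$$

Fix $z>2es_0$. Since $\|w_m\|_1\le e^m\|\beta\|_1$, the $m$th term in Eq. (17) is at most $2^{-m}e^{z^2}$ in absolute value at large $N$. We may therefore take the limit term by term.

Because $\eta\to0$, only products of $m/2$ disjoint transpositions survive, and each contributes $s_0^m/m!$. The number of these in $\mathcal O_m$ is $(4j)!/[4^j(2j+1)!]$ if $m=4j$, and zero otherwise [18]. Hence

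$$\frac{\langle K(t)\rangle}{t_*}\to\frac{2\sinh(s_0^2/2)}{s_0}=s_0+\frac{s_0^5}{24}+\cdots. \tag{19}$$

This is the Ginibre scaling function of Ref. [6]. Its first two terms were obtained for the present model in Ref. [1].

## VI. Discussion

The expansion around unitary dynamics gives $t_*$ a direct meaning. An insertion of $B$ costs a factor of order $1/t_*$ and has of order $t$ positions, so the expansion parameter is $t/t_*$. Each additional cluster gains at most a factor $D$ but removes one free position. The decay of the entropy in Eq. (1) comes from the simplest diagrams with two clusters.

Reference [1] also predicts a mean leading gap of order $t_*^{-1}(\ln t_*)^{-1/2}$, and a $1/t$ decay of the mean entropy at much later times. Both predictions assume that the largest eigenvalue magnitudes are independent, and we have not proved them. Equation (16) shows only that the gap is at most $1/t_*$ times a power of $N$, with high probability. Going further would require control of the correlations between eigenvalues beyond the edge.

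## Appendix A: Size of the first correction

Consider $\langle M_k\rangle$ in the qubit model, with $t\le ct_*$. The bounds (9) sum to $O(\mu_k)$, so we can make three simplifications:

- replace $w_m$ by $\beta$, with relative error $O(1/D)$, by Eq. (6);
- discard permutations with a cycle of length at least three, with relative error $O(\eta)$, by Eq. (2);
- discard diagrams with a two-loop cluster, with relative error $O(t/D)$, since such a cluster has weight at most $2t$.

In the remaining diagrams $\sigma$ consists of $m/2$ disjoint transpositions, $g$ is the number of loops, and the value is $\epsilon^mD^g$. Each transposition changes the number of loops by $\pm1$. Thus $g=1$ requires $m\equiv0$, and $g=2$ requires $m\equiv2$, modulo 4. Equation (10) improves to

$$\langle M_k\rangle=\mu_k\big[1+O(s^4+\eta+t/D)\big].$$

The argument of Sec. III D now bounds the left side of Eq. (3) by $Cs^4$ plus terms exponentially small in $N$.

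This confirms the order of the correction found in Ref. [1], although one of the coefficients there appears to be too small. Equation (17) of that paper gives $1/30$ for the coefficient of $D^2t^5/t_*^6$ in $\langle M_2\rangle$. Start from one of the $t$ diagrams with $m=g=2$, and add a crossing pair of transpositions inside either loop. This already gives $2t\binom{t-1}4\sim t^5/12$ diagrams, and all the remaining diagrams are positive. The coefficient is therefore at least $1/12$. Equation (1) is unaffected.
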